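# The efficiency bound for spatial dependence in functional conditional autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the spatial dependence parameter of a Gaussian functional conditional autoregressive model can be estimated from one realization on $n$ locations when the covariance operator is unknown. One realization is asymptotically worth $\kappa_n n$ independent scalar fields, where $\kappa_n\ge 1/3$ is an explicit functional of the eigenvalues of the operator. Under a mild tail condition on these eigenvalues, we establish three results. First, an estimator that minimizes a logarithmic energy of the spectrum of the Gram matrix attains this accuracy. It needs no truncation, eigengap condition or knowledge of the operator. Second, no estimator does better in the local asymptotic minimax sense, even if it is given the eigenvalues up to scale and any fixed number of eigenfunctions. The associated test for spatial dependence is also optimal. Third, for eigenvalues decaying like $j^{-a}$, we compute the limit of $\kappa_n$ from a free stable law. It equals $1$ for curves as smooth as Brownian motion.

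## 1 Introduction

Curves recorded over a set of regions, such as pollution trajectories over counties, are usually dependent in space. For scalar areal data, the standard description of this dependence is the conditional autoregressive (CAR) model of Besag (1974). Zhang et al. (2016) carried it to functional data through basis coefficients, and Kim (2026) formulated it directly in a Hilbert space. The resulting functional CAR (FCAR) model has a spatial dependence parameter $\eta$ and a covariance operator $\Gamma$.

A distinctive feature of this model is superconsistency. Each principal component of the curves is an independent scalar CAR field. Using $p$ estimated components, Kim (2026) reports the rate $\sqrt{np}$, subject to $p^3/n\to0$ and an eigengap condition. This rate is $o(n^{2/3})$. If $\Gamma$ were known, all components could be used, and $\eta$ would be determined without error at fixed $n$. This leaves open where superconsistency stops when $\Gamma$ is unknown, how the limit depends on the smoothness of the curves, and which procedure reaches it.

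The closest other work concerns the matrix normal model, of which the FCAR model is a version with infinitely many columns. Hoff (2016) showed that, with at least as many columns as rows, no nontrivial test of row dependence is invariant under all linear maps of the columns. Zhou (2014) obtained rates from a single matrix for well-conditioned factors, a condition that no trace-class operator of infinite rank satisfies. Franks et al. (2021) showed that, in the worst case over the column covariance, a single matrix offers at most order $n$ useful columns for estimating an unstructured row covariance. These results do not give an efficiency bound or describe what is possible at a given $\Gamma$.

The primary goal of this paper is to supply that bound and to attain it. We show that the information about $\eta$ equals that of $\kappa_n n$ independent scalar CAR fields, where
$$
\kappa_n=\frac13+\frac{4\pi^2}{3}\,\mathsf E\int\hat\rho(u)^3\,du
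$$
and $\hat\rho$ is a kernel density estimate of the log-eigenvalues of the Gram matrix of $n$ independent curves with covariance $\Gamma$. Under the usual decay conditions, the optimal rate is therefore $n$. A single estimator attains the bound for all admissible $\Gamma$.

Our approach draws on several earlier ideas. The estimator is a matrix analogue of adaptive and minimum entropy estimation (Bickel, 1982; Donoho, 1981). Logarithmic energy and $\int\rho^3$ are, up to constants, the free entropy and free Fisher information of Voiculescu (1993). The integration by parts in the eigenvalues goes back to Stein (1986), and smoothed versions of Stein's repulsion term underlie nonlinear shrinkage (Ledoit and Péché, 2011; Ledoit and Wolf, 2022). Jekel (2020) proved convergence of classical to free Fisher information for uniformly convex, semiconcave potentials.

The main new step is a nonasymptotic approximation of the exact score of the Gram matrix by a statistic that does not involve $\Gamma$ (Proposition S1). It requires neither convexity, a bounded condition number, nor a limiting spectrum. All proofs are in the supplementary material.

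## 2 Functional conditional autoregressive models

Let $\mathbb H$ be a separable Hilbert space. Let $\Gamma=\sum_{j\ge1}\lambda_j\,\phi_j\otimes\phi_j$, where the $\phi_j$ are orthonormal and $\lambda_1\ge\lambda_2\ge\cdots>0$ are summable. Let $W=[w_{ij}]$ be a symmetric $n\times n$ weight matrix with zero diagonal, and put $Q_t=I-tW$. The FCAR model specifies
$$
Y_i\mid\{Y_j:j\ne i\}\sim\mathsf{Gaussian}\Big(\eta\sum_jw_{ij}Y_j,\ \Gamma\Big),\qquad i=1,\dots,n .
$$
As in the theory of Kim (2026), the mean is taken to be zero. The joint law is that of
$$
Y_i=\sum_{j\ge1}\lambda_j^{1/2}\,(Q_\eta^{-1/2}z_j)_i\,\phi_j ,
$$
where $z_1,z_2,\dots$ are independent $\mathsf N_n(0,I)$ vectors. The row-standardized FCAR model takes this form after each $Y_i$ is multiplied by the square root of its number of neighbors.

The Gram matrix $G=[\langle Y_i,Y_j\rangle]$ satisfies
$$
G=Q_\eta^{-1/2}SQ_\eta^{-1/2},\qquad S=\sum_{j\ge1}\lambda_jz_jz_j^\top. \tag{1}
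$$
When the eigenfunctions are unknown, invariance suggests reducing the data to $G$. The usual averaging argument does not justify this step: after a rotation of finitely many eigenfunctions, the remaining ones still reveal $\eta$ exactly. The next result provides the justification.

**Proposition 1.** *Consider finitely many laws for a random matrix $X$ whose $n$ rows lie in $\ell^2$ and are almost surely linearly independent. For every $\delta>0$, there are a random linear isometry $\mathcal U$ of $\ell^2$ into itself, independent of $X$, and a Markov kernel with the following property. Under each of the laws, the matrix obtained by applying $\mathcal U$ to the rows of $X$ is within total variation distance $\delta$ of the output of the kernel applied to $XX^\top$.*

## 3 Estimation

Let $x_1(t),\dots,x_n(t)$ be the logarithms of the eigenvalues of $Q_tG$. With $\varepsilon=n^{-1/7}$, define
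$$
J_n(t)=\frac12\sum_{i<j}\log\big[\cosh\{x_i(t)-x_j(t)\}-\cos\varepsilon\big]. \tag{2}
$$

The motivation is as follows. By (1), the likelihood of $G$ is $f(x(t))$ for a function $f$ that depends on all the unknown $\lambda_j$. The log-eigenvalues of $S$ have density proportional to $f(x)\prod_{i<j}|\sinh\{(x_i-x_j)/2\}|$. At a typical configuration, the logarithmic gradients of these two factors should cancel after smoothing. The known second factor can then stand in for the unknown first one, and $-J_n$ should behave like the log-likelihood.

**Algorithm 1** (for a parameter interval $\Theta$).

1. Compute the pseudo-likelihood estimate $\operatorname{tr}(WG)/\operatorname{tr}(W^2G)$ (cf. Besag, 1975), and let $\tilde\eta$ be the nearest point of $\Theta$.
2. Let $\hat\eta$ minimize $J_n(t)$ over $t\in\Theta$ with $|t-\tilde\eta|\le n^{-1/2}\log n$.
3. Report the standard error $J_n''(\hat\eta)^{-1/2}$.

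Each evaluation of $J_n$ needs only the eigenvalues of an $n\times n$ matrix. The law of $\hat\eta$ does not depend on the eigenfunctions or the scale of $\Gamma$.

## 4 Asymptotic theory

We let $n\to\infty$ with $\Gamma$ fixed, under the following assumptions.

- **(C1)** $\sum_{l>j}\lambda_l\le j^{1+o(1)}\lambda_j$ as $j\to\infty$.
- **(D1)** The operator norm $\|W\|$ is bounded, and $\liminf_n n^{-1}\operatorname{tr}W^2>0$.
- **(D2)** $\Theta$ is a compact interval with $0$ in its interior. The eigenvalues of $Q_t$ are bounded below by a positive constant, uniformly in $t\in\Theta$ and $n$.

Assumption (C1) covers $\lambda_j\asymp j^{-a}$ with $a>1$, every summable regularly varying sequence, and exponential decay. Repeated eigenvalues are allowed. Assumption (D1) holds for neighborhood graphs of bounded degree without isolated locations. Assumption (D2) replaces the bound on $\|Q_\eta^{-1}\|_{\mathrm F}$ imposed by Kim (2026), which cannot hold as stated because $\|Q_\eta^{-1}\|_{\mathrm F}\ge\sqrt n/\|Q_\eta\|$.

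Let $x_1,\dots,x_n$ be the log-eigenvalues of $S$, and let $P_\delta(u)=\delta/\{\pi(u^2+\delta^2)\}$ be the Cauchy kernel. Define
$$
\hat\rho(u)=\frac1n\sum_iP_{\varepsilon/2}(u-x_i),\qquad
\hat\kappa=\frac13+\frac{4\pi^2}{3}\int\hat\rho^3,\qquad
\kappa_n=\mathsf E\hat\kappa. \tag{3}
$$
With $B=WQ_\eta^{-1}$, put
$$
v_n(\eta)=\frac{\operatorname{tr}B^2}{n}-\Big(\frac{\operatorname{tr}B}{n}\Big)^2,\qquad
\mathcal I_n=\mathcal I_n(\eta)=\kappa_nn\cdot\frac{n\,v_n(\eta)}2 .
$$
The factor $nv_n/2$ is the efficient information for $\eta$ in one scalar CAR field with unknown variance.

**Theorem 1.** *Suppose that (C1), (D1) and (D2) hold. Let the true value $\eta$, which may depend on $n$, stay in a compact subset of the interior of $\Theta$. Then*
$$
\mathcal I_n^{1/2}(\hat\eta-\eta)\xrightarrow{d}\mathsf N(0,1),\qquad
J_n''(\hat\eta)/\mathcal I_n\xrightarrow{p}1 .
$$

Writing $z_\gamma$ for standard normal quantiles, an asymptotic $1-\gamma$ confidence interval is $\hat\eta\pm z_{1-\gamma/2}J_n''(\hat\eta)^{-1/2}$. The statistic $T_n=J_n''(\hat\eta)^{1/2}\hat\eta$ is asymptotically standard normal under $H_0:\eta=0$.

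To state optimality, fix an integer $p\ge1$. Let $\mathcal G_p$ be the set of operators $c\sum_j\lambda_j\phi_j'\otimes\phi_j'$ such that $c>0$, $|c-1|\le1/p$, the $\phi_j'$ are orthonormal, and $\phi_j'=\phi_j$ for $j\le p$. These sets shrink to $\Gamma$ in trace norm as $p\to\infty$. Below, $Z$ is a standard normal variable.

**Theorem 2.** *Suppose that (C1), (D1) and (D2) hold, and fix $p\ge1$.*

*(a) Let $\eta$ be an interior point of $\Theta$, and let $\psi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing. Every sequence of estimators $\check\eta$ based on the curves $Y_1,\dots,Y_n$ satisfies*
$$
\lim_{M\to\infty}\liminf_{n\to\infty}\ \sup_{|t-\eta|\le M\mathcal I_n^{-1/2}}\ \sup_{\Gamma'\in\mathcal G_p}
\mathsf E_{t,\Gamma'}\,\psi\big(\mathcal I_n^{1/2}|\check\eta-t|\big)\ \ge\ \mathsf E\,\psi(|Z|).
$$
*For bounded $\psi$, the estimator $\hat\eta$ attains equality.*

*(b) Let $u>0$ and $t_n=u\,\mathcal I_n(0)^{-1/2}$. Every sequence of tests $\varphi_n$ with $\limsup_n\sup_{\Gamma'\in\mathcal G_p}\mathsf E_{0,\Gamma'}\varphi_n\le\gamma$ satisfies*
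$$
\limsup_{n\to\infty}\ \inf_{\Gamma'\in\mathcal G_p}\mathsf E_{t_n,\Gamma'}\varphi_n\ \le\ \mathsf P(Z+u>z_{1-\gamma}).
$$
*The test that rejects when $T_n>z_{1-\gamma}$ attains equality.*

The competitors in Theorem 2 may use all the ratios $\lambda_j/\lambda_1$ and the first $p$ eigenfunctions. Algorithm 1 uses none of them and loses nothing to first order. Thus the limit on superconsistency comes from the unknown higher-order eigenfunctions.

We next evaluate the bound. Put $\tau_n=1+\sum_{j>2n}\lambda_j/(n\lambda_{2n})$, which is $n^{o(1)}$ under (C1).

**Theorem 3.** *Suppose that (C1) holds.*

*(a) For an absolute constant $C$ and all large $n$, $1/3\le\kappa_n\le C\tau_n^2$.*

*(b) If $(\lambda_j)$ is regularly varying with index $-a$, where $a>1$, then $\kappa_n$ converges to*
$$
\kappa(a)=\frac13+\frac4{3\pi}\int_0^{\pi/a}
\Big\{\frac{\sin\theta\,\sin a\theta}{\sin(a-1)\theta}\Big\}^3
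\big\{\cot\theta+(a-1)^2\cot(a-1)\theta-a^2\cot a\theta\big\}\,d\theta .
$$
*In particular, $\kappa(2)=1$.*

*(c) If $\lambda_{\lfloor tj\rfloor}/\lambda_j\to0$ for every $t>1$, as under exponential decay, then $\kappa_n\to1/3$.*

By (a), the optimal rate is exactly $n$ whenever $\sum_{l>j}\lambda_l=O(j\lambda_j)$. For example, take the covariance of Brownian motion on a four-neighbor torus, with $\eta=0$. Then $v_n=4$, and $n\hat\eta\xrightarrow{d}\mathsf N(0,1/2)$.

**Remark 1.** Theorems 1 and 2 extend to other separable models, including simultaneous autoregressions. Let $Q_t$ be any family of precision matrices such that $Q_t$, its inverse and its first three derivatives are bounded in operator norm. Put $B=-Q_\eta^{-1/2}Q_\eta'Q_\eta^{-1/2}$. It suffices that $v_n$ be bounded away from zero and that a uniformly $\sqrt n$-consistent pilot estimator be available. The only change in the proofs is that $B^2$ in (S9) becomes $B^2-Q_\eta^{-1/2}Q_\eta''Q_\eta^{-1/2}$.

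## 5 Conclusion

Under standard eigenvalue decay, one realization of an FCAR model carries information of order $n^2$ about spatial dependence. The constant is determined by the spectrum of the covariance operator, and one estimator attains it adaptively.

The results are asymptotic and concern Gaussian curves observed in full. In particular, the criterion (2) is undefined when the curves are recorded at fewer than $n$ time points, because $G$ is then singular. We have not optimized the bandwidth or studied finite-sample performance. An efficiency theory for operator-valued spatial dependence would be a natural next step.

## Supplementary material

Throughout, $n$ is large and $C$ denotes constants that depend at most on (D1) and (D2). The log-eigenvalues $x=(x_1,\dots,x_n)$ of $S$ are listed in random order. Define
$$
k(u)=\frac{\sinh u}{\cosh u-\cos\varepsilon},\qquad
h_i=\sum_jk(x_i-x_j),\qquad
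\Omega_i=\sum_j\frac{\varepsilon^2}{(x_i-x_j)^2+\varepsilon^2},
$$
$$
c_{ij}=\coth\frac{x_i-x_j}2,\qquad
D(d)=\sum_{i<j}(d_i-d_j)c_{ij}\quad(d\in\mathbb R^n).
$$
Since $k$ is odd, $\sum_ih_i=0$. In Sections S1 and S2, the bandwidth $\varepsilon\in[n^{-1/3},1]$ is arbitrary and the constants are absolute.

### S1 A deterministic inequality

The function $q(\zeta)=\coth(\zeta/2)-2/\zeta$ is odd, holomorphic and bounded on $|\operatorname{Im}\zeta|\le\pi$, and it is real on the real line. Since $k(u)=\operatorname{Re}\coth\{(u+\mathrm i\varepsilon)/2\}$, Taylor's formula gives
$$
k(u)=\frac{2u}{u^2+\varepsilon^2}+q(u)+e(u),\qquad |e|+|e'|\le C\varepsilon^2. \tag{S1}
$$
In particular,
$$
|k'|\le C\varepsilon^{-2},\qquad |h_i|\le Cn\varepsilon^{-1},\qquad |(h_i-h_j)c_{ij}|\le Cn\varepsilon^{-2}. \tag{S2}
$$

**Lemma S1.** *For every $x$ with distinct coordinates,*
$$
|n^{-3}D(h)-\hat\kappa|\le C\varepsilon\hat\kappa^{1/2},\qquad
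n^{-3}\|h\|^2\le\hat\kappa+C\varepsilon\hat\kappa^{1/2},\qquad
n^{-3}\|\Omega\|^2\le\varepsilon^2\hat\kappa .
$$

*Proof.* Let $\mu$ be the empirical measure of the $x_i$. Write its Cauchy transform $\mathcal C(\zeta)=\int(\zeta-y)^{-1}d\mu(y)$ as
$$
\mathcal C(u+\mathrm i\delta)=A_\delta(u)-\mathrm i\pi\rho_\delta(u).
$$
Put $\theta=\varepsilon/2$, so that $\rho_\theta=\hat\rho$. By Cauchy's theorem, $\int\mathcal C(u+\mathrm i\theta)^3du=0$. Taking imaginary parts gives
$$
\Phi:=\int A_\theta^2\rho_\theta=\frac{\pi^2}3\int\rho_\theta^3,
\qquad\text{so}\qquad \hat\kappa=\tfrac13+4\Phi .
$$

For a smooth function $\varphi$, let
$$
\mathcal L(\varphi)=\frac12\iint\frac{\varphi(y)-\varphi(y')}{y-y'}\,d\mu(y)\,d\mu(y'),
$$
with the derivative used on the diagonal. Then $\mathcal L\{(\zeta-\cdot)^{-1}\}=\mathcal C(\zeta)^2/2$, and taking imaginary parts gives $\mathcal L\{P_\theta(u-\cdot)\}=A_\theta(u)\rho_\theta(u)$. Poisson's formula gives $A_\varepsilon=P_\theta*A_\theta$ and $\rho_\varepsilon=P_\theta*\rho_\theta$. Hence, by linearity and Jensen's inequality,
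$$
\mathcal L(A_\varepsilon)=\Phi,\qquad
\int A_\varepsilon^2\,d\mu\le\Phi,\qquad
\int\rho_\varepsilon^2\,d\mu\le\int\rho_\theta^3. \tag{S3}
$$
Since $\Omega_i=\pi n\varepsilon\rho_\varepsilon(x_i)$, we get $\|\Omega\|^2\le3n^3\varepsilon^2\Phi$. This proves the third claim.

Summed cyclically over three distinct points, $\coth\frac{y_1-y_2}2\coth\frac{y_1-y_3}2$ gives $1$, while $\{(y_1-y_2)(y_1-y_3)\}^{-1}$ gives $0$. Therefore
$$
\sum_{\text{cyclic}}\Big\{2\,\frac{q(y_1-y_3)-q(y_2-y_3)}{y_1-y_2}+q(y_1-y_2)\,q(y_1-y_3)\Big\}=1 .
$$
By continuity, this also holds when points coincide. Put $\bar q=q*\mu$. Integrating against $\mu^{\otimes3}$ gives
$$
4\mathcal L(\bar q)+\int\bar q^2\,d\mu=\tfrac13. \tag{S4}
$$
Because $\bar q$ is Lipschitz, symmetrization gives
$$
\Big|\int A_\varepsilon\bar q\,d\mu-\mathcal L(\bar q)\Big|\le\frac C{n^2}\sum_i\Omega_i\le C\varepsilon\hat\kappa^{1/2}. \tag{S5}
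$$

Finally, use (S1) and $c_{ij}=2/(x_i-x_j)+q(x_i-x_j)$. The diagonal terms of $\mathcal L$ contribute $O(n^{-1}\varepsilon^{-2})=O(\varepsilon)$, so
$$
\begin{aligned}
n^{-3}D(h)&=4\mathcal L(A_\varepsilon)+2\mathcal L(\bar q)+\int(2A_\varepsilon\bar q+\bar q^2)\,d\mu+O(\varepsilon),\\
n^{-3}\|h\|^2&=\int(4A_\varepsilon^2+4A_\varepsilon\bar q+\bar q^2)\,d\mu+O(\varepsilon).
\end{aligned}
$$
The first two claims follow from (S3)–(S5) and $\hat\kappa\ge1/3$. ∎

### S2 The score of the Gram matrix

We use two standard consequences of Gaussian matrix bounds (Halko et al., 2011, Propositions 10.1, 10.3 and 10.4):
$$
\mathsf E\Big\|\sum_{l>j}\lambda_lz_lz_l^\top\Big\|^4\le C\Big(n\lambda_j+\sum_{l>j}\lambda_l\Big)^4,
\qquad
\mathsf E\Big\|\Big(\sum_{l\le2n}z_lz_l^\top\Big)^{-1}\Big\|^4\le Cn^{-4}. \tag{S6}
$$
The measure $(\det S)^{-(n+1)/2}dS$ on positive definite matrices is invariant under $S\mapsto ASA^\top$ for invertible $A$. We call it the invariant measure.

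**Lemma S2.** *The matrix $S$ has a positive $C^2$ density $f$ with respect to the invariant measure, and $f$ depends only on $x$. Put $m_i=-2\,\partial\log f/\partial x_i$. There is a function $K=K(x)\ge0$ with $\mathsf EK^2\le Cn^2\tau_n^4$ such that*
$$
\frac{\partial m_i}{\partial x_i}\le K+m_i,\qquad (m_i-m_j)c_{ij}\le2K+m_i+m_j .
$$

*Proof.* Write $S=S_1+S_2$, where $S_1$ contains the first $2n$ terms of (1). Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_{2n})$. In polar coordinates (Muirhead, 1982, Theorem 2.1.14), the Lebesgue density of $S_1$ is
$$
g_1(S_1)\propto(\det S_1)^{(n-1)/2}\int\exp\{-\tfrac12\operatorname{tr}(S_1O\Lambda^{-1}O^\top)\}\,dO,
$$
where $O$ is uniform on $n\times2n$ matrices with orthonormal rows. Extended by zero, $g_1$ is $C^2$ with bounded derivatives. Hence the Lebesgue density $g(\cdot)=\mathsf Eg_1(\cdot-S_2)$ of $S$ is $C^2$. It is positive on positive definite matrices, because $S_2$ is arbitrarily small with positive probability. It is orthogonally invariant, and $f=(\det S)^{(n+1)/2}g$.

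Let primes denote derivatives in a symmetric direction $H$. The integral in $g_1$ is log-convex, so
$$
g_1''\ge\frac{(g_1')^2}{g_1}-\frac{n-1}2\,g_1\,\|S_1^{-1/2}HS_1^{-1/2}\|_{\mathrm F}^2
$$
wherever $g_1>0$. Averaging over $S_2$ and applying the Cauchy–Schwarz inequality gives
$$
(-2\log g)''\le(n-1)\,\mathsf E\big[\|S_1^{-1/2}HS_1^{-1/2}\|_{\mathrm F}^2\,\big|\,S\big].
$$
Put $R=\|S_1^{-1/2}SS_1^{-1/2}\|\ge1$ and $K=2n\,\mathsf E[R^2\mid S]$. Adding the determinant term yields
$$
(-2\log f)''\le K\,\|S^{-1/2}HS^{-1/2}\|_{\mathrm F}^2 .
$$
Since $R\le1+\|S_1^{-1}\|\|S_2\|$, independence and (S6) give the moment bound on $K$.

Now take $S=\operatorname{diag}(s_i)$ with $s_i=e^{x_i}$, and let $E_{ij}$ denote the matrix units. The choice $H=E_{ii}$ gives the first inequality. For $H=E_{ij}+E_{ji}$, the two affected eigenvalues of $S+tH$ move by $\pm t^2/(s_i-s_j)+o(t^2)$. Thus
$$
\frac{m_i/s_i-m_j/s_j}{s_i-s_j}\le\frac K{s_is_j}.
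$$
Since $c_{ij}=(s_i+s_j)/(s_i-s_j)$, this is the second inequality. ∎

**Proposition S1.** *Put $\kappa_n^*=n^{-3}\mathsf E\|m\|^2$ and $\kappa_{n,\varepsilon}=\mathsf E\hat\kappa$. Then $\kappa_n^*\le C\tau_n^2$, and*
$$
n^{-3}\mathsf E\|m-h\|^2+|\kappa_n^*-\kappa_{n,\varepsilon}|+\mathsf E\big|n^{-3}\|h\|^2-\hat\kappa\big|
\le C\tau_n^2\,\varepsilon\,\kappa_{n,\varepsilon}^{1/2}.
$$

*Proof.* The density of $x$ is proportional to $f(x)\prod_{i<j}|\sinh\{(x_i-x_j)/2\}|$, which is locally Lipschitz. For a compactly supported $C^1$ vector field $d(x)$, integration by parts gives
$$
\mathsf E\langle d,m\rangle=\mathsf E\{2\operatorname{div}d+D(d)\}. \tag{S7}
$$
Let $\chi$ run through smooth, compactly supported cutoffs with $0\le\chi\uparrow1$ and $\|\nabla\chi\|_\infty\to0$. Taking $d=\chi^2m$ and using Lemma S2 gives
$$
\mathsf E\chi^2\|m\|^2\le n(n+1)\mathsf EK+\{(n+1)\sqrt n+4\|\nabla\chi\|_\infty\}(\mathsf E\chi^2\|m\|^2)^{1/2}.
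$$
Hence $\kappa_n^*\le C\tau_n^2$.

Next, $\langle m,h\rangle=\sum_{i<j}(m_i-m_j)k(x_i-x_j)$. Moreover, $c_{ij}-k(x_i-x_j)=\omega_{ij}c_{ij}$, where
$$
0\le\omega_{ij}=\frac{1-\cos\varepsilon}{\cosh(x_i-x_j)-\cos\varepsilon}\le\frac{\varepsilon^2}{(x_i-x_j)^2+\varepsilon^2}.
$$
Taking $d=\chi m$ in (S7) gives
$$
\mathsf E\chi\langle m,m-h\rangle
=\mathsf E\chi\Big\{2\operatorname{div}m+\sum_{i<j}\omega_{ij}(m_i-m_j)c_{ij}\Big\}+2\mathsf E\langle\nabla\chi,m\rangle .
$$
The weights $\omega_{ij}$ are nonnegative, so the one-sided bounds of Lemma S2 apply. Put $\delta=\tau_n^2\varepsilon\kappa_{n,\varepsilon}^{1/2}$. Letting $\chi\uparrow1$ and using the Cauchy–Schwarz inequality and Lemma S1, we obtain
$$
\mathsf E\langle m,m-h\rangle\le2\,\mathsf E\sum_i(K+|m_i|)\Omega_i\le Cn^3\delta .
$$

By (S2), identity (S7) extends to $d=h$, and $|\operatorname{div}h|\le Cn^2\varepsilon^{-2}\le Cn^3\varepsilon$. Together with Lemma S1 and the last display, this gives
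$$
|n^{-3}\mathsf E\langle h,m\rangle-\kappa_{n,\varepsilon}|\le C\delta,\qquad
n^{-3}\mathsf E\|h\|^2\le\kappa_{n,\varepsilon}+C\delta,\qquad
\kappa_n^*\le\kappa_{n,\varepsilon}+C\delta .
$$
Expanding the square shows that $n^{-3}\mathsf E\|m-h\|^2\le C\delta$. Since the square is nonnegative, both $\kappa_n^*$ and $n^{-3}\mathsf E\|h\|^2$ are also at least $\kappa_{n,\varepsilon}-C\delta$. Finally, the nonnegative variable $\hat\kappa+C\varepsilon\hat\kappa^{1/2}-n^{-3}\|h\|^2$ has mean $O(\delta)$, which bounds the remaining term. ∎

### S3 Proof of Theorem 1

In this section and the next, $\varepsilon=n^{-1/7}$, so $\tau_n^2\varepsilon\to0$. On the spectrum of $W$, the difference quotients of $w\mapsto w/(1-\eta w)$ are bounded away from zero. Since $\operatorname{tr}W=0$, it follows that $v_n\asymp1$ and $\mathcal I_n\asymp\kappa_nn^2$.

*Step 1: concentration of $\hat\kappa$.* Suppose that the distribution function of $\mu$ changes by at most $r/n$ in supremum norm. Then $\hat\rho$ changes by at most $Cr/(n\varepsilon)$. Since $\int\hat\rho^2\le C/\varepsilon$, the value $\hat\kappa$ changes by at most $Cr/(n\varepsilon^2)$.

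The matrix $S$ is the Gram matrix of $n$ independent curves. Replacing one curve gives $r\le2$, by interlacing. The Efron–Stein inequality yields $\operatorname{var}\hat\kappa\le C/(n\varepsilon^4)\to0$. By Lemma S1 and Proposition S1,
$$
\frac{D(h)}{n^3\kappa_n}\to1,\qquad\frac{\|h\|^2}{n^3\kappa_n}\to1\qquad\text{in }L^1. \tag{S8}
$$

*Step 2: derivatives at the true value.* Let $u_1,\dots,u_n$ be the eigenvectors of $S$, and put $b_{ij}=u_i^\top Bu_j$. The matrices $Q_{\eta+t}G$ and $S^{1/2}(I-tB)S^{1/2}$ have the same eigenvalues. Second-order perturbation of simple eigenvalues gives
$$
x_i'(\eta)=-b_{ii},\qquad x_i''(\eta)=\sum_{j\ne i}c_{ij}b_{ij}^2-u_i^\top B^2u_i .
$$
Therefore $2J_n'(\eta)=-\sum_ih_ib_{ii}$, and
$$
2J_n''(\eta)=\sum_{i<j}(h_i-h_j)c_{ij}b_{ij}^2-\sum_ih_i\,u_i^\top B^2u_i+\sum_{i<j}k'(x_i-x_j)(b_{ii}-b_{jj})^2. \tag{S9}
$$

*Step 3: averaging over eigenvectors.* We may take $U=[u_1,\dots,u_n]$ to be Haar distributed on $SO(n)$ and independent of $x$. Put $\beta=\mathsf Eb_{12}^2$. A rotation by $\pi/4$ shows that $\mathsf E(b_{11}-b_{22})^2=4\beta$. The identity
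$$
nv_n=\sum_{i\ne j}b_{ij}^2+\frac1n\sum_{i<j}(b_{ii}-b_{jj})^2
$$
then gives $\beta=nv_n/\{(n-1)(n+2)\}$.

A function on $SO(n)$ that is $L$-Lipschitz in the Frobenius norm has variance at most $CL^2/n$ (Meckes, 2019, Theorem 5.17). For fixed $a_{ij}$, the function $\sum_{i<j}a_{ij}b_{ij}^2$ has Lipschitz constant at most $C\sqrt n\max|a_{ij}|$. Thus
$$
\mathsf E\Big|\sum_{i<j}a_{ij}(b_{ij}^2-\beta)\Big|\le C\max|a_{ij}|. \tag{S10}
$$

We now use Stein's method with infinitesimal rotations, as in Meckes (2009). For fixed $d\in\mathbb R^n$, let $F_d=\sum_id_i(b_{ii}-n^{-1}\operatorname{tr}B)$. Under rotation of the pair $(u_i,u_j)$, the derivative of $b_{ij}$ is $b_{jj}-b_{ii}$, and that of $F_d$ is $2(d_i-d_j)b_{ij}$. For $\varphi\in C^1$, invariance of $\mathsf E\{b_{ij}\varphi(F_d)\}$ gives
$$
\mathsf E\{(b_{ii}-b_{jj})\varphi(F_d)\}=2(d_i-d_j)\,\mathsf E\{b_{ij}^2\varphi'(F_d)\}.
$$
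Multiplying by $(d_i-d_j)/n$ and summing over $i<j$ yields
$$
\mathsf E\{F_d\varphi(F_d)\}=\mathsf E\{V_d\varphi'(F_d)\},\qquad
V_d=\frac2n\sum_{i<j}(d_i-d_j)^2b_{ij}^2 . \tag{S11}
$$
In particular,
$$
\mathsf EF_d^2\le2\beta\|d\|^2. \tag{S12}
$$

Apply these facts conditionally on $x$. By (S2) and (S10), $V_h=2\beta\|h\|^2+O(n\varepsilon^{-2})$ in $L^1$. Hence $V_h/(4\mathcal I_n)\to1$ in $L^1$ by (S8). Stein's lemma and (S11) give
$$
\Delta_n:=-\mathcal I_n^{-1/2}J_n'(\eta)=\frac{F_h}{2\mathcal I_n^{1/2}}\xrightarrow{d}\mathsf N(0,1).
$$
The first term of (S9) is $\beta D(h)+O_p(n\varepsilon^{-2})$ by (S10). The second is $O_p(n\varepsilon^{-1})$, by (S12) with $B^2$ in place of $B$. The third has absolute mean $O(n\varepsilon^{-2})$. Hence $J_n''(\eta)/\mathcal I_n\xrightarrow{p}1$.

*Step 4: the third derivative.* Let $\otimes$ denote the Kronecker product, and put
$$
M_t=e^{-\mathrm i\varepsilon/2}\,G\otimes Q_t^{-1}-e^{\mathrm i\varepsilon/2}\,Q_t^{-1}\otimes G .
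$$
With $s_i=e^{x_i}$, we have $\cosh(x_i-x_j)-\cos\varepsilon=|s_i-e^{\mathrm i\varepsilon}s_j|^2/(2s_is_j)$. Consequently, up to a term free of $t$,
$$
2J_n(t)=\log|\det M_t|+n\log\det Q_t .
$$
Fix $t$, and let $N=G\otimes Q_t^{-1}+Q_t^{-1}\otimes G$. Then $N^{-1/2}M_tN^{-1/2}$ is a real symmetric matrix minus $\mathrm i\sin(\varepsilon/2)I$, so its inverse has norm at most $C/\varepsilon$. The first three derivatives of $Q_t^{-1}$ lie between $\pm CQ_t^{-1}$. Hence $\|N^{-1/2}M_t^{(r)}N^{-1/2}\|\le C$ for $r\le3$.

The third derivative of $\log\det M_t$ is a sum of traces of products of at most three $n^2\times n^2$ matrices $M_t^{-1}M_t^{(r)}$. Therefore $|J_n'''|\le Cn^2\varepsilon^{-3}$ on $\Theta$. Since $\varepsilon^{-3}n^{-1/2}\log n\to0$,
$$
\sup_{|t-\eta|\le2n^{-1/2}\log n}|J_n''(t)/\mathcal I_n-1|\xrightarrow{p}0. \tag{S13}
$$

*Step 5: the estimator.* Before projection onto $\Theta$, the error of the pilot is $\operatorname{tr}(WS)/\operatorname{tr}(W^2Q_\eta^{-1}S)$. For symmetric $A$, the variable $\operatorname{tr}(AS)/\operatorname{tr}\Gamma$ has mean $\operatorname{tr}A$ and variance at most $2\|A\|_{\mathrm F}^2$. Hence $\tilde\eta-\eta=O_p(n^{-1/2})$.

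By (S13), with probability tending to one, $J_n$ is strictly convex on the search interval and has its stationary point inside it. The mean value theorem gives $\mathcal I_n^{1/2}(\hat\eta-\eta)=\Delta_n+o_p(1)$. The claim about $J_n''(\hat\eta)$ also follows from (S13). ∎

### S4 Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* We release the data in finite blocks. Each block carries about half of the remaining Gram matrix, with enough random variation to conceal the truncation.

Let $\Pi_d$ be the projection onto the first $d$ coordinates. Let $\Xi_d$ be a $d\times d$ matrix from the Gaussian orthogonal ensemble with unit off-diagonal variance, padded with zeros when needed. Start from $X_1=X$. At stage $b$, take deterministic $d\ge d'\ge n$ and $\sigma>0$, to be chosen below. Draw a fresh $\Xi_{d'}$ and an independent Haar matrix $O_b\in O(d)$, and set
$$
A_b=\tfrac12\Pi_d+\sigma\Xi_{d'}\mathbb 1\{\sigma\|\Xi_{d'}\|\le\tfrac14\},
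$$
$$
R_b=X_bA_b^{1/2}O_b\in\mathbb R^{n\times d},\qquad X_{b+1}=X_b(I-A_b)^{1/2}.
$$

Let $d$ increase strictly with $b$. Each stage splits the squared norm of a row between the released block and the remainder. For a finitely supported row, the squared norm of the remainder eventually shrinks by a factor of at most $3/4$ at every stage. By density and contraction, the remainder tends to zero for every row in $\ell^2$. Thus $X\mapsto(R_1,R_2,\dots)$ acts on rows by a linear isometry $\mathcal U$ that is independent of $X$.

The matrix $G_b=X_bX_b^\top$ is positive definite and equals $XX^\top-\sum_{c<b}R_cR_c^\top$. Condition on $X$ and on the earlier stages. If the indicator in $A_b$ is omitted, $X_bA_bX_b^\top$ has the Gaussian law of
$$
\tfrac12X_b\Pi_dX_b^\top+\sigma(X_b\Pi_{d'}X_b^\top)^{1/2}\,\Xi_n\,(X_b\Pi_{d'}X_b^\top)^{1/2}.
$$
We compare the conditional law of $R_bR_b^\top=X_bA_bX_b^\top$ with that of
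$$
\tfrac12G_b+\sigma G_b^{1/2}\Xi_nG_b^{1/2}. \tag{S14}
$$
Their total variation distance is at most the sum of three errors.

1. The error from changing the covariance is free of $\sigma$ and tends to zero almost surely as $d'\to\infty$.
2. For fixed $d'$, the error from the indicator tends to zero as $\sigma\to0$.
3. For fixed $d'$ and $\sigma$, the error from changing the mean tends to zero almost surely as $d\to\infty$.

By dominated convergence, we can choose $d'$, $\sigma$ and $d$, in this order, so that the expected distance is at most $2^{-b}\delta$ under each of the finitely many laws.

Given $R_bR_b^\top$ and the past, $R_b$ is $(R_bR_b^\top)^{1/2}$ times a uniform matrix with orthonormal rows. The required kernel generates the blocks successively in this way, drawing $R_bR_b^\top$ from (S14). It outputs zeros if a matrix it needs fails to be positive definite. It uses only $XX^\top$, and a stagewise coupling with the true blocks fails with probability at most $\delta$. ∎

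**Lemma S3.** *Suppose that (C1), (D1) and (D2) hold, and fix an interior point $\eta$ of $\Theta$. Put $c_t=(\det Q_t/\det Q_\eta)^{1/n}$. Let $f_t$ be the density of $G$ under the parameters $(t,c_t\Gamma)$. For fixed $u$ and $t_n=\eta+u\mathcal I_n^{-1/2}$, under $(\eta,\Gamma)$,*
$$
\log(f_{t_n}/f_\eta)=u\Delta_n-u^2/2+o_p(1).
$$

*Proof.* With respect to the invariant measure, $f_t(G)=f(c_t^{-1}Q_t^{1/2}GQ_t^{1/2})$. Use the notation of Section S3 at the parameter value $t$. The log-eigenvalues of the argument of $f$ have derivatives $-(b_{ii}-n^{-1}\operatorname{tr}B)$. Hence $\partial_t\log f_t=F_m/2$, while $J_n'(t)=-F_h/2$. By (S12) and Proposition S1, uniformly in $t$,
$$
\mathsf E_t\{\partial_t\log f_t+J_n'(t)\}^2\le Cn^{-1}\mathsf E\|m-h\|^2=o(\mathcal I_n).
$$
Let $\mathcal A$ be the event that $|J_n(t)-J_n(\eta)|\le M$ for all $t$ between $\eta$ and $t_n$. Integrating the derivative of $f_te^{J_n(t)-J_n(\eta)}$ gives
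$$
\mathsf E_\eta\,\mathbb 1_{\mathcal A}\Big|\frac{f_{t_n}}{f_\eta}e^{J_n(t_n)-J_n(\eta)}-1\Big|
\le e^M\Big|\int_\eta^{t_n}\mathsf E_t|\partial_t\log f_t+J_n'(t)|\,dt\Big|\to0 .
$$
By (S13), $J_n(\eta)-J_n(t_n)=u\Delta_n-u^2/2+o_p(1)$, uniformly for bounded $u$. This also shows that $\liminf_n\mathsf P_\eta(\mathcal A)\to1$ as $M\to\infty$, and the lemma follows. ∎

*Proof of Theorem 2.* The shifted sequence $(\lambda_{p+j})_{j\ge1}$ satisfies (C1). Deleting the first $p$ terms of $S$ is a perturbation of rank $p$. By Step 1 of Section S3, it changes $\kappa_n$ by $O(p/(n\varepsilon^2))=o(1)$.

Let $X=[\langle Y_i,\phi_j\rangle]_{i\le n,\,j>p}$. By Lemma S3, the experiment of observing $XX^\top$ under $(t,c_t\Gamma)$, with $t=\eta+u\mathcal I_n^{-1/2}$, is locally asymptotically normal in $u$ with unit information. Two classical facts hold for such experiments, including for randomized procedures.

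- For any estimators $\check u$ of $u$, we have $\sup_F\liminf_n\max_{u\in F}\mathsf E_u\psi(|\check u-u|)\ge\mathsf E\psi(|Z|)$, where $F$ ranges over finite sets (van der Vaart and Wellner, 1996, Theorem 3.11.5).
- A test of asymptotic level $\gamma$ at $u=0$ has limiting power at most $\mathsf P(Z+u>z_{1-\gamma})$ at $u>0$ (van der Vaart, 1998, Theorem 15.4).

Fix a finite set $F$, and apply Proposition 1 to the corresponding laws of $X$ with $\delta=1/n$. Transform the curves by applying $\mathcal U$ to their coordinates beyond the $p$th. Given $\mathcal U$, the new curves follow the FCAR model with parameter $t$. Since $c_t\to1$, their covariance operator belongs to $\mathcal G_p$ for large $n$. The supremum risk over $\mathcal G_p$ is therefore at least the risk averaged over $\mathcal U$.

The first $p$ score vectors are independent of $X$. The Kullback–Leibler divergence between their laws at $t$ and at $\eta$ is $O(pn(t-\eta)^2)=o(1)$, so they can be simulated at $\eta$ with negligible error. By Proposition 1, the remaining transformed coordinates can be simulated from $XX^\top$ with total variation error $o(1)$.

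For a bounded loss, the averaged risk of any procedure is thus, up to $o(1)$, the risk of a randomized procedure based on $XX^\top$. The two classical facts give both bounds. Unbounded $\psi$ are handled by truncation and monotone convergence.

Attainment follows from Theorem 1. Indeed, the laws of $\hat\eta$ and $T_n$ are constant over $\mathcal G_p$, and $\mathcal I_n(t_n)/\mathcal I_n(\eta)\to1$ whenever $t_n\to\eta$. ∎

### S5 Proof of Theorem 3

Proposition S1 implies
$$
|\kappa_{n,\varepsilon}^{1/2}-(\kappa_n^*)^{1/2}|\le C\tau_n^2\varepsilon,\qquad n^{-1/3}\le\varepsilon\le1 .
$$
Taking $\varepsilon=n^{-1/7}$ proves the upper bound in (a), and the lower bound is immediate from (3).

In (b) and (c), $\sum_{l>j}\lambda_l=O(j\lambda_j)$, so $\tau_n$ is bounded. We may therefore find the limit of $\kappa_n$ from $\kappa_{n,\varepsilon}$, letting first $n\to\infty$ and then $\varepsilon\to0$. For fixed $\varepsilon$, the functional $\int(P_{\varepsilon/2}*\mu)^3$ is bounded, translation invariant and weakly continuous in $\mu$.

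*Part (b).* For $\zeta<0$, let $r_n(\zeta)=n^{-1}\operatorname{tr}\{S/(n\lambda_n)-\zeta I\}^{-1}$. Deleting the terms $j\le\delta n$ of $S$ changes $r_n$ by at most $\delta/|\zeta|$. Deleting the terms $j>n/\delta$ changes it in mean by at most
$$
\zeta^{-2}\sum_{j>n/\delta}\frac{\lambda_j}{n\lambda_n}\ \longrightarrow\ \frac{\delta^{a-1}}{\zeta^2(a-1)} .
$$
By the Marchenko–Pastur theorem (Silverstein and Bai, 1995), the transform of the remaining matrix converges to the positive solution $r$ of
$$
1+\zeta r=\int_\delta^{1/\delta}\frac r{t^a+r}\,dt .
$$
Letting $\delta\to0$ shows that $r_n\to r$ in probability, where $1+\zeta r=c\,r^{1/a}$ and $c=\int_0^\infty(1+t^a)^{-1}dt$.

With $w=1+\zeta r$, this equation reads $\zeta=c^a(w-1)w^{-a}$. Thus $w\to0$ as $\zeta\to-\infty$ and $w\to1$ as $\zeta\uparrow0$, so no mass escapes to infinity or to zero. The equation defines a positive free stable law of index $1/a$. Its density is known in parametric form (Biane's appendix to Bercovici and Pata, 1999; Haagerup and Möller, 2013). Up to translation, its logarithm has the density $\rho$ given, for $0<\theta<\pi/a$, by
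$$
y(\theta)=\log\frac{\sin\theta\,\{\sin(a-1)\theta\}^{a-1}}{(\sin a\theta)^a},\qquad
\rho(y(\theta))=\frac{\sin\theta\,\sin a\theta}{\pi\sin(a-1)\theta}.
$$
This density is bounded, so $P_{\varepsilon/2}*\rho\to\rho$ in $L^3$. Hence
$$
\kappa_n\to\frac13+\frac{4\pi^2}3\int\rho^3,
$$
and the substitution $y=y(\theta)$ gives the stated formula. For $a=2$, the integral in that formula is $\int_0^{\pi/2}2\sin^3(2\theta)\tan\theta\,d\theta=\pi/2$, so $\kappa(2)=1$.

*Part (c).* Let $s_j$ be the $j$th largest eigenvalue of $S$, with $j=\lfloor tn\rfloor$ and $0<t<1$. It is at least $\lambda_j$ times the smallest squared singular value of $[z_1,\dots,z_j]$, and at most $\|\sum_{l\ge j}\lambda_lz_lz_l^\top\|$. The Gaussian bounds cited for (S6) give
$$
\log s_j=\log(n\lambda_j)+O_p(1).
$$
By the hypothesis, distinct fixed quantiles of $\mu$ therefore drift apart. The largest mass that $\mu$ gives to a unit interval tends to zero in probability. For fixed $\varepsilon$, it follows that $\int\hat\rho^3\le\|\hat\rho\|_\infty^2\to0$ in probability. Hence $\kappa_{n,\varepsilon}\to1/3$, and so $\kappa_n\to1/3$. ∎
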